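# A Nearly Linear Time First-Order Method for Peng-Wei Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The Peng-Wei semidefinite program (SDP) relaxes the problem of cutting the similarity graph of $n$ points in $\mathbb R^d$ into $k$ clusters. Li used Renegar's smoothed scheme to find a feasible solution of relative error $\epsilon$ in $O(n^4\sqrt{\log n}/\epsilon)$ arithmetic operations. We give a randomized algorithm with the same guarantee, including exact feasibility, that uses
$$n^2\,(dk\epsilon^{-1}\log n)^{O(1)}$$
operations. This is nearly linear in the size of the weight matrix. The bound holds for every point set and every bandwidth, for both the Gaussian graph and the $\sigma$-neighbourhood graph. For an arbitrary weighted graph, we obtain error $\epsilon$ times the mean ratio cut in $n^2(k\epsilon^{-1}\log n)^{O(1)}$ operations. The solution is returned in factored form, and fast matrix multiplication is not needed.

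## 2 Introduction

Peng and Wei [12] introduced their relaxation for k-means. Ling and Strohmer [11] showed that it also certifies optimal ratio cuts of well-clustered graphs. The program is expensive because its variable must be both positive semidefinite and entrywise nonnegative.

Eisenach and Liu [6] adapted Renegar's method [14] to this SDP and obtained the bound $\tilde O(n^6k^{-2}/\epsilon)$. Li [10] lowered it to $O(n^4\sqrt{\log n}/\epsilon)$, and stated the bound $O(n^3\log n/\epsilon^3)$ for a subgradient variant. These analyses use at least order $n$ iterations on dense matrices, so faster linear algebra cannot bring them below $n^3$. The best general high-accuracy solvers take $n^{4.5+o(1)}$ operations on programs with $\Theta(n^2)$ constraints [7, 15].

We reduce the exponent of $n$ to $2$ for both graphs considered by Li, under the same error criterion (Theorem 13). The price is a higher polynomial dependence on $1/\epsilon$, $k$ and $d$.

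The earlier methods restore feasibility by mixing with a matrix whose entries are about $1/n$. They must therefore drive every negative entry above $-\epsilon/n$. We only ask whether an iterate can be repaired by a change of small trace norm. Our test either performs the repair or finds a sparse separating hyperplane with margin $(k\epsilon^{-1}\log n)^{-O(1)}$. The test groups the rows by the size of their diagonal entries. A group of $m$ rows needs about $n/m$ steps of cost $mn$ each, so every group costs about $n^2$.

Several ingredients come from earlier work:

- The outer loop is matrix multiplicative weights with sketched exponentials, as in Arora and Kale [4], combined with Polyak's rule of switching between objective and constraint steps [13].
- Lee and Padmanabhan [9] used approximate feasibility followed by repair for the Max-Cut SDP.
- The inner loop is a Frank-Wolfe method in a trace-norm ball [8]. Its subroutine uses the filtering potential of Diakonikolas, Kane, Kongsgaard, Li and Tian [5].
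- The entry sampling is due to Arora, Hazan and Kale [3].
- Fixing row sums by scaling and a rank-one term follows Altschuler, Weed and Rigollet [2].

Section 3 defines the problem. Section 4 converts it to an additive-error problem with a bounded cost matrix. Section 5 gives the algorithm for that problem, and Section 6 proves the complexity bounds.

### 2.1 Notation

We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\|A\|_1=\sum_{ij}|A_{ij}|$. The all-ones vector is $\mathbb 1$, and $J=\mathbb 1\mathbb 1^T$, $P=I-J/n$. We put $t_-=\max(-t,0)$. For a set $A\subseteq[n]$, the matrix $Y_A$ consists of the rows of $Y$ indexed by $A$.

The notation $O^*(\cdot)$ hides a factor $(k\epsilon^{-1}\log n)^{O(1)}$. Real arithmetic, comparisons, square roots, kernel evaluations, and Gaussian or uniform samples have unit cost.

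An event holds *with high probability* (w.h.p.) if it fails with probability at most $(n/\epsilon)^{-c}$, where the constant $c$ can be taken as large as we like. Every step uses fresh randomness, and there are polynomially many events in $n/\epsilon$. A union bound therefore lets us assume that all of them hold.

We use two standard facts.

**(JL)** A *$\zeta$-sketch*, for $0<\zeta\le1$, is a matrix $\Gamma$ with $r=\Theta(\zeta^{-2}\log(n/\epsilon))$ columns and independent $N(0,1/r)$ entries. For fixed vectors $a,b$, w.h.p. $|a^T(\Gamma\Gamma^T-I)b|\le\zeta\|a\|\|b\|$.

**(Matrix Bernstein [16])** Let $S_j$ be independent, mean-zero, symmetric $n\times n$ matrices with $\|S_j\|\le b$ and $\|\sum_j\mathbb E S_j^2\|\le b$. For $0<\theta\le1$, we have $\Pr(\|\sum_jS_j\|>\theta)\le2ne^{-\theta^2/(3b)}$.

## 3 Problem Formulation

A symmetric weight matrix $W\ge0$ has Laplacian $L=\operatorname{diag}(W\mathbb 1)-W$. Given points $z_1,\dots,z_n\in\mathbb R^d$ and $\sigma>0$, the two graphs in [10] are:

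- the *Gaussian graph*, $W_{ij}=\exp(-\|z_i-z_j\|^2/2\sigma^2)$;
- the *$\sigma$-neighbourhood graph*, $W_{ij}=1$ if $\|z_i-z_j\|\le\sigma$ and $W_{ij}=0$ otherwise.

The *partition matrix* of a partition of $[n]$ has entry $1/|S|$ at $(i,j)$ if $i$ and $j$ lie in the same part $S$, and $0$ otherwise. Its inner product with $L$ is the ratio cut $\sum_S\operatorname{cut}(S,S^c)/|S|$. Partition matrices with $k$ parts belong to
$$\mathcal P_k=\{X:\ X\succeq0,\ X\ge0,\ X\mathbb 1=\mathbb 1,\ \operatorname{Tr}X=k\}.$$
For symmetric $C$, let $\operatorname{opt}(C)=\min_{X\in\mathcal P_k}\langle C,X\rangle$. The Peng-Wei SDP of the graph is the case $C=L$.

Let
$$F=\frac{k-1}{n-1}I+\frac{n-k}{n^2-n}J\in\mathcal P_k,\qquad \Delta=\langle L,F\rangle-\operatorname{opt}(L).$$
Averaging any $k$-part partition matrix over all relabellings of the points gives $F$. Thus $\langle L,F\rangle$ is the mean ratio cut. As in [6, 10], for $0<\epsilon<1$ a matrix $X$ is *$\epsilon$-optimal* if
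$$X\in\mathcal P_k\quad\text{and}\quad\langle L,X\rangle-\operatorname{opt}(L)\le\epsilon\Delta.\tag{1}$$

We assume $2\le k\le n/2$ and, for point data, $n\ge4(d+2)$. If $k>n/2$ or $n<4(d+2)$, then $n=O(k+d)$, and the algorithm of [6] already runs in time $(dk/\epsilon)^{O(1)}$.

A *thin factor* of $X$ is a matrix $U$ with $O^*(\sqrt n)$ columns such that $X=UU^T$.

## 4 SDP Conversion

Our solver needs a cost matrix that has bounded norm and is cheap to apply. It returns an additive error. This section supplies such a cost matrix and relates additive error to (1).

**Conversion to Sparse Matrices.** Part (b) of the next lemma is a form of the sampling in [3]. It will be applied to separating hyperplanes.

**Lemma 1.** *Let $0<\theta\le1$ with $1/\theta=O^*(1)$. The following can be computed w.h.p. in $O(n^2)$ operations.*

*(a) Given a Laplacian $L$ with $\operatorname{Tr}L\le n$: a Laplacian $L'$ with $O^*(n)$ edges and $\pm(L'-L)\preceq\theta(I+L)$.*

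*(b) Given a symmetric $G$ with $\|G\|\le1$ and $\|G\|_1=O^*(n)$: a symmetric $G'$ with $O^*(n^{3/2})$ nonzero entries and $\|G'-G\|\le\theta$.*

*Proof.* Let $\lambda=\Theta(\theta^{-2}\log(n/\epsilon))$. Keep each pair $\{i,j\}$ independently with probability $\pi_{ij}$, and divide a kept value by $\pi_{ij}$.

For (a), take $\pi_{ij}=\min(1,\lambda W_{ij})$. After conjugation by $(I+L)^{-1/2}$, the centered edge terms have norm at most $2/\lambda$. Their expected squares sum to at most $(2/\lambda)L(I+L)^{-1}$.

For (b), take $\pi_{ij}=\min(1,\lambda\sqrt n|G_{ij}|)$. The centered terms have norm at most $1/\lambda$. Their expected squares sum to a diagonal matrix with entries at most $\sum_j|G_{ij}|/(\lambda\sqrt n)\le1/\lambda$.

Matrix Bernstein gives both error bounds. The Chernoff bound gives the number of kept pairs. □

**Conversion to a Bounded Cost.** A Laplacian with average degree $1$ can have norm $n$. We damp its large eigenvalues with a doubly stochastic matrix $H$. This is possible because $X\mapsto HXH$ preserves every constraint except the trace.

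**Lemma 2.** *Let $\operatorname{Tr}L=n$, and let $0<\theta\le1/4$ with $1/\theta=O^*(1)$. In $O^*(n^2)$ operations we can construct, w.h.p., a symmetric operator $C$ with these properties.*

*(a) $\|C\|\le\theta^{-1}+2k$, and $C$ can be applied to a vector in $O^*(n^{3/2})$ operations.*

*(b) Suppose we are given a thin factor of some $X\in\mathcal P_k$ with $\langle C,X\rangle\le\operatorname{opt}(C)+\theta$. Then in $O^*(n^2)$ operations we obtain a thin factor of some $\hat X\in\mathcal P_k$ with $\langle L,\hat X\rangle\le\operatorname{opt}(L)+40k^2\theta$.*

*Proof.* Take $L'$ from Lemma 1(a), so that $\|L'\|\le2n$. Let $h(\lambda)=1/(1+\theta\lambda)$, which is at least $1/n$ on $[0,2n]$. Chebyshev iteration gives a polynomial $p$ of degree $O(\sqrt n\log(n/\theta))$ with $|p-h|\le\theta/n$ on this interval. Define
$$H=J/n+(1-\theta)Pp(L')P,\qquad C=HL'H+2k(I-H^2).$$
Each of them can be applied in $O^*(n^{3/2})$ operations.

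The matrix $h(L')=\int_0^\infty e^{-t}e^{-t\theta L'}dt$ is doubly stochastic. Moreover,
$$H=\theta J/n+(1-\theta)\big(h(L')+P(p-h)(L')P\big),$$
and the entries of $P(p-h)(L')P$ are at least $-\theta/n$. Hence $H\ge0$ and $H\mathbb 1=\mathbb 1$.

On an eigenvector of $L'$ in $\mathbb 1^\perp$ with eigenvalue $\lambda$, the eigenvalue $\tilde h$ of $H$ lies in $[(1-2\theta)h(\lambda),h(\lambda)]$. Therefore
$$\tilde h^2\lambda\le\min(\lambda,1/\theta),\qquad 0\le1-\tilde h^2\le\min\{1,\,2\theta(\lambda+2)\}.$$
This proves (a). It also gives
$$C\preceq L'+4k\theta(L'+2I)\preceq L+13k\theta(I+L).$$
Since $\operatorname{opt}(L)\le\langle L,F\rangle\le k$, we get $\operatorname{opt}(C)\le\operatorname{opt}(L)+26k^2\theta$.

Let $X_+$ be the partition matrix whose parts are the $k$ vertices of smallest degree, as singletons, and the set of all remaining vertices. Then $\operatorname{Tr}X_+=k+1$ and $\langle L,X_+\rangle\le2k$. Put
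$$t=k-\operatorname{Tr}(HXH)=\langle I-H^2,X\rangle\ge0,\qquad \hat X=\frac{HXH+tX_+}{1+t}\in\mathcal P_k.$$
Using $(1-\theta)L\preceq L'+\theta I$, we find
$$(1-\theta)\langle L,\hat X\rangle\le\langle L',HXH\rangle+\theta k+2kt=\langle C,X\rangle+\theta k\le\operatorname{opt}(L)+27k^2\theta.$$
The bound in (b) follows. Forming the factor of $\hat X$ takes $O^*(\sqrt n)$ products with $H$. □

**Conversion of the Error Criterion.** We next bound $\Delta$ from below. In the rest of this section, expectations are over a uniform pair $i\ne j$, and $\bar w=\mathbb EW_{ij}$. Note that $\langle L,F\rangle=(k-1)n\bar w$.

**Lemma 3.** *Every weighted graph satisfies the following.*

*(a) $(n-1)\bar w-L_{ii}\le2\Delta$ for every $i$.*

*(b) If $K\succeq0$ has unit diagonal and entries in $[0,1]$, then $\Delta\ge\frac{n-1}4\operatorname{Cov}(W_{ij},K_{ij})$.*

*Proof.* Let $M=n\bar wP-L$. Then $M\mathbb 1=0$, $\operatorname{Tr}M=0$, and $\Delta=\max_{X\in\mathcal P_k}\langle M,X\rangle$. If $X\in\mathcal P_t$ for a real $t\in[1,k]$, then $\frac{n-k}{n-t}X+\frac{k-t}{n-t}I\in\mathcal P_k$. Hence $\langle M,X\rangle\le2\Delta$.

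For (a), use the partition $\{i\},[n]\setminus\{i\}$. Its matrix is $J/n+\frac n{n-1}Pe_ie_i^TP$, and its value is $\frac n{n-1}M_{ii}$.

For (b), use $X=J/n+PKP/(2n)$. The entries of $PKP$ are at least $-2$, so $X\ge0$, and $\operatorname{Tr}X\le3/2$. Since $M_{ij}=W_{ij}-\bar w$ for $i\ne j$, its value is $\frac{n-1}2\operatorname{Cov}(W_{ij},K_{ij})$. □

The next lemma says that pairwise distances in $\mathbb R^d$ cannot be almost constant. It uses the trace-rank inequality, as in [1].

**Lemma 4.** *Suppose the points are distinct. Choose $t>0$ so that $K_{ij}=\exp(-t\|z_i-z_j\|^2)$ has mean $1/2$. Then $v:=\operatorname{Var}(K_{ij})=\Omega(1/d)$.*

*Proof.* We may assume $v\le1/64$. Then $\Pr(K_{ij}<1/4)\le1/4$. So for some $i_0$, the set $T=\{j:K_{i_0j}\ge1/4\}$ has at least $n/2$ elements. By the triangle inequality, $K_{ij}\ge1/256$ on $T\times T$.

For $i,j\in T$ put $A_{ij}=\ln2-t\|z_i-z_j\|^2$. The mean value theorem gives $|K_{ij}-1/2|\ge|A_{ij}|/256$.

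The matrix $A$ has rank at most $d+2$ and trace $|T|\ln2$. Hence $\|A\|_F^2\ge(|T|\ln2)^2/(d+2)$. Its diagonal contributes $|T|\ln^22$, which is at most half of this bound because $|T|\ge2(d+2)$. Thus $\sum_{i\ne j}(K_{ij}-1/2)^2=\Omega(n^2/d)$. □

**Theorem 5.** *There is an absolute constant $c_1\ge1$ such that every Gaussian graph and every $\sigma$-neighbourhood graph satisfies*
$$n\min(\bar w,1-\bar w)\le c_1d\,\Delta.$$

*Proof.* We may assume that the points are distinct. For the Gaussian graph this follows by continuity. For the neighbourhood graph, increase $\sigma$ slightly and then perturb the points, keeping $W$ unchanged.

Take $K$ and $v$ from Lemma 4. The Gaussian kernel matrix $K$ is positive semidefinite. By Lemma 3(b), it suffices to prove that $\operatorname{Cov}(W,K)\ge v\min(\bar w,1-\bar w)$, where we drop the indices $ij$.

*Gaussian graph.* Here $W=K^a$ for some $a>0$. Chebyshev's association inequality states that
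$$\mathbb E[\omega fg]\,\mathbb E[\omega]\ge\mathbb E[\omega f]\,\mathbb E[\omega g]$$
when $\omega\ge0$ and $f,g$ are monotone functions of $K$ in the same direction.

- If $a\ge1$, take $\omega=g=K$ and $f=K^{a-1}$. This gives $\operatorname{Cov}(W,K)\ge2v\bar w$.
- If $a<1$, take $\omega=g=1-K$ and $f=(1-K^a)/(1-K)$, which is decreasing by concavity. This gives $\operatorname{Cov}(W,K)\ge2v(1-\bar w)$.

*Neighbourhood graph.* We may assume $0<\bar w<1$. Let $\chi=K-1/2$, so that $W$ is the indicator of an event $\{\chi\ge a\}$. Since $\mathbb E\chi=0$ and $|\chi|\le1/2$, the positive and negative parts of $\chi$ each have mean $\frac12\mathbb E|\chi|\ge v$. If $a\ge0$, then
$$\operatorname{Cov}(W,K)=\bar w\,\mathbb E[\chi\mid\chi\ge a]\ge\bar w\,\mathbb E[\chi\mid\chi\ge0]\ge\bar wv.$$
If $a<0$, then in the same way $\operatorname{Cov}(W,K)=(1-\bar w)\mathbb E[-\chi\mid\chi<a]\ge(1-\bar w)v$. □

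## 5 Algorithm

In this section $C$ is any symmetric matrix with $\|C\|\le1$, and the goal is additive error $\epsilon$. Let $c_0$ be a small absolute constant. Let $q\ge2$ be a power of two in $[\ln n,2\ln n]$, and let $\ell_0=\Theta(\log(n/\epsilon))$ be a sufficiently large integer. Set
$$s=13k,\qquad\delta=\frac{c_0\epsilon}{k^4\ln^2n},\qquad\Lambda=\frac{6\sqrt s}\delta,\qquad\beta=\frac1{60\Lambda},\qquad t_0=\Big\lceil(2q+1)\ln\frac{20n}\delta\Big\rceil,$$
$$\ell=(t_0+1)\ell_0,\qquad\gamma=\frac1{12\ell\sqrt s},\qquad\tau=\frac1{\gamma\delta^2},\qquad\mu=\frac1{72\tau\sqrt s}.$$
All these numbers and their reciprocals are $O^*(1)$, and $\mu\le\delta$.

Sections 5.1–5.3 process one iterate of the form
$$X=\Phi^2,\qquad\Phi=\Phi^T,\qquad\Phi\mathbb 1=\mathbb 1,\qquad|\operatorname{Tr}X-k|\le\delta.\tag{2}$$
The matrix $\Phi$ is accessed only through products with vectors. A *separator* for $X$ is a symmetric matrix $G$ with $O^*(n^{3/2})$ nonzero entries such that
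$$\|G\|\le1,\qquad\langle G,X-X'\rangle\ge\mu\quad\text{for all }X'\in\mathcal P_k.\tag{3}$$

### 5.1 Efficient calculation of the entries

We keep the rows with large diagonal entries exactly and sketch the others.

**Lemma 6.** *Using $O^*(\sqrt n)$ products with $\Phi$ and $O^*(n^2)$ other operations, we can compute:*

- *weights $x_i\in\{2^ak/n:a=0,1,2,\dots\}$;*
- *a thin factor $V$ of a matrix $Y$;*
- *an explicit $n\times n$ matrix $\tilde Y$.*

*W.h.p. they satisfy*
$$\sum_ix_i\le s,\qquad Y\mathbb 1=\mathbb 1,\qquad Y_{ii}\le x_i,\qquad|\langle C,Y-X\rangle|\le\beta s,$$
$$|Y_{ij}-X_{ij}|\le\beta x_j,\qquad|\tilde Y_{ij}-Y_{ij}|\le\beta x_j\quad\text{for all }i,j.\tag{4}$$

A *class* $A$ is the set of all indices with a given weight $\xi$. There are $O(\log n)$ classes. A class of size $m$ satisfies $m\xi\le s$ and $\|V_A\|_F^2\le s$.

*Proof.* Multiply $\Phi$ by a $\frac15$-sketch and take $\frac52$ times the squared row norms. This gives numbers $\hat x_i\in[2X_{ii},3X_{ii}]$. Let $x_i$ be the least allowed weight with $x_i\ge\hat x_i$. Then $\sum_ix_i\le k+6\operatorname{Tr}X\le s$.

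Call $i$ *heavy* if $x_i\ge n^{-1/2}$. There are at most $s\sqrt n$ heavy indices. Let the columns of $Q$ be an orthonormal basis for the span of $\mathbb 1$ and the vectors $\Phi e_i$ with $i$ heavy. Put $\Pi=I-QQ^T$, take a $\beta n^{-1/4}$-sketch $\Gamma$, and set $V=\Phi[Q,\ \Pi\Gamma]$. This fits within the stated cost, and
$$Y-X=\Phi\Pi(\Gamma\Gamma^T-I)\Pi\Phi.$$

This matrix annihilates $\mathbb 1$, and its heavy rows and columns vanish. If neither $i$ nor $j$ is heavy, then $x_i\le\sqrt n\,x_j$. So (JL) bounds the $(i,j)$ entry by $\beta n^{-1/4}\sqrt{x_ix_j}\le\beta x_j$. In particular, $Y_{ii}\le x_i/2+\beta x_i\le x_i$.

The matrix $\Pi\Phi C\Phi\Pi$ has trace norm at most $\operatorname{Tr}X\le s$. Applying (JL) to its eigenvectors gives the bound on $\langle C,Y-X\rangle$.

It remains to compute $\tilde Y_A$ for each class $A$. If $\xi\ge n^{-1/2}$, compute $V_AV^T$ exactly, in $O^*(mn\sqrt n)=O^*(n^2)$ operations.

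Otherwise take a new $\beta/\sqrt{n\xi}$-sketch $\Gamma'$, which has $O^*(n\xi)\le O^*(\sqrt n)$ columns, and put $\tilde Y_A=(V_A\Gamma')(V\Gamma')^T$. The error at $(i,j)$ is at most $\beta\sqrt{x_j/n}\le\beta x_j$. The cost is $O^*(n^2+mn\cdot n\xi)=O^*(n^2)$. □

### 5.2 Efficient test of the entrywise constraints

Fix a class $A$ of size $m$ and weight $\xi$. On $m\times n$ matrices we use the norm
$$\|Z\|_\diamond^2=\sum_i\big\|(Z_{ij}/x_j)_j\big\|_q^2.$$
Note that $n^{1/q}\le3$.

#### 5.2.1 Finding a descent direction

Let $B$ be a centered gradient. The next routine looks for a rank-one direction that correlates with $B$ and is small in both $\|\cdot\|_*$ and $\|\cdot\|_\diamond$. If it finds none, it deletes columns of $B$ until the spectral norm is small. Let $B^S$ denote $B$ with the columns outside $S$ set to zero.

**Algorithm 1: Filter**

1. Inputs: $B\in\mathbb R^{m\times n}$ with columns $b_j$. Set $S\leftarrow[n]$.
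2. Iteration: **for** $t=0,1,\dots,t_0$

   (a) Let $\Xi=V_A$ if $t=0$, and $\Xi=(B^S(B^S)^T)^q$ otherwise.

   (b) Draw $\ell_0$ vectors $u=\Xi z/\|\Xi z\|$ with $z$ standard Gaussian, taking $u=0$ if $\Xi=0$. For each of them compute
   $$\mathcal R(u)=\{j\in[n]:|\langle u,b_j\rangle|\ge\tau\sqrt{x_j}\},\qquad g(u)=\sum_{j\in\mathcal R(u)}\sqrt{x_j}\,|\langle u,b_j\rangle|.$$

   (c) **If** some $g(u)\ge\gamma$: let $v_j=\sqrt{x_j}\operatorname{sign}\langle u,b_j\rangle$ on $\mathcal R(u)$ and $v_j=0$ elsewhere. Output $D=u(Pv)^T/g(u)$ and terminate.

   (d) Remove all the sets $\mathcal R(u)$ from $S$.
3. Output $B^S$.

**Lemma 7.** *Suppose $B\mathbb 1=0$ and $\|B\|_F\le7\Lambda n$. Algorithm 1 takes $O^*(mn)$ operations, and w.h.p. one of the following holds.*

*(a) It outputs $D$ with $D\mathbb 1=0$, $\langle B,D\rangle=1$, $\|D\|_*\le\delta$ and $\|D\|_\diamond\le\rho:=15\sqrt n/\gamma$.*

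*(b) It outputs $B^S$ with $\|B^S\|\le9\tau\sqrt s$ and $|\langle B-B^S,Y_A\rangle|\le1/4$.*

*Proof.* The matrix $\Xi$ is never formed. Each sample takes $O(q)$ matrix-vector products of cost $O^*(mn)$.

Suppose the output is $D$, and write $g=g(u)$. Then $u^TBv=g$ and $BP=B$, so $\langle B,D\rangle=1$. Also $\|v\|^2\le g/\tau$, so $\|D\|_*\le(\tau g)^{-1/2}\le\delta$. Finally,
$$|(Pv)_j|\le\sqrt{x_j}+\sqrt{s/n}\le5\sqrt{x_j}\le5\sqrt n\,x_j,$$
which gives $\|D\|_\diamond\le\rho$.

Now suppose the output is $B^S$. Fix a round and an index $j$. With probability at least $0.31-1/9$, a Gaussian $z$ satisfies both $|\langle\Xi z,b_j\rangle|\ge\|\Xi^Tb_j\|$ and $\|\Xi z\|\le3\|\Xi\|_F$. Hence w.h.p., in every round and for every $j$,
$$\|\Xi^Tb_j\|\le3\|\Xi\|_F\max_u|\langle u,b_j\rangle|,\tag{5}$$
where the maximum is over the samples of that round.

For $j\notin S$, let $u_j$ maximize $|\langle u,b_j\rangle|$ over all $\ell$ samples. Then $j\in\mathcal R(u_j)$. Row $j$ of $V$ has norm at most $\sqrt{x_j}$, so (5) for round $0$ gives
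$$|\langle B-B^S,Y_A\rangle|\le\sum_{j\notin S}\sqrt{x_j}\,\|V_A^Tb_j\|\le3\sqrt s\sum_ug(u)\le3\sqrt s\,\ell\gamma=\frac14.$$

It remains to bound the norm. Let $\Sigma_t=B^S(B^S)^T$ after round $t$, let $h=2q+1$, and let $a_t=(\operatorname{Tr}\Sigma_t^h)^{1/h}$. We have $0\preceq\Sigma_t\preceq\Sigma_{t-1}$. If $w$ is a unit eigenvector of $\Sigma_t$ with eigenvalue $\lambda$, Jensen's inequality gives $w^T\Sigma_{t-1}^{2q}w\ge\lambda^{2q}$. Combining this with (5) and Hölder's inequality,
$$a_t^h\le\langle\Sigma_{t-1}^{2q},\Sigma_t\rangle=\sum_{j\text{ surviving round }t}\|\Sigma_{t-1}^qb_j\|^2\le9\tau^2s\operatorname{Tr}\Sigma_{t-1}^{2q}\le27\tau^2s\,a_{t-1}^{h-1}.$$

Thus the positive part of $\ln(a_t/(27\tau^2s))$ shrinks by a factor $1-1/h$ in each round. It starts at no more than $2\ln(9n/\delta)$, because $a_0\le\|B\|_F^2$ and $\tau\ge1$. After $t_0$ rounds it is at most $1$. Therefore $\|B^S\|^2\le a_{t_0}\le81\tau^2s$. □

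#### 5.2.2 Correcting one class

For $Z\in\mathbb R^{m\times n}$ define
$$\psi_i=\big\|((Z_{ij})_-/x_j)_j\big\|_q,\qquad\Psi(Z)=\sum_i\psi_i^2,\qquad N_{ij}=\frac{\psi_i^{2-q}}{x_j}\Big(\frac{(Z_{ij})_-}{x_j}\Big)^{q-1},$$
with $N_{ij}=0$ if $\psi_i=0$. Direct substitution and Hölder's inequality give
$$N\ge0,\qquad\langle N,Z\rangle=-\Psi(Z),\qquad\sum_jN_{ij}x_j\le3\psi_i.\tag{6}$$
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in the $\ell_q$ norm, and $(a+b)_-\le|a_--b|$ for real $a,b$. Hence
$$\Psi(Z+Z')\le\Psi(Z)-2\langle N,Z'\rangle+q\|Z'\|_\diamond^2.\tag{7}$$

**Algorithm 2: CorrectOrSeparate**

1. Inputs: a class $A$ of weight $\xi$. Set $E\leftarrow0$ and $\alpha=\delta^2/(8q\rho^2\xi)$, which is less than $1$.
2. Iteration: **while** $\Psi(\tilde Y_A+E)>\delta^2/\xi$

   (a) Compute $\Psi$ and $N$ at $Z=\tilde Y_A+E$, and let $\nu=-\langle N,\tilde Y_A\rangle$.

   (b) **If** $\nu\le\Psi/2$, set $D=0$. **Else** run Algorithm 1 on $B=NP/\nu$. If it returns $B^S$, output $B^S$ and terminate. Otherwise it returns $D$.

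   (c) $E\leftarrow(1-\alpha)E+\alpha D$.
3. Output $E$ and $f=\psi+\beta\mathbb 1$, with $\psi$ evaluated at $\tilde Y_A+E$.

**Lemma 8.** *W.h.p., Algorithm 2 yields one of the following in $O^*(n^2)$ operations.*

*(a) A separator for $X$.*

*(b) A vector $f\in\mathbb R^m$ and a factorization $E=E_1E_2^T$ with $O^*(\sqrt n)$ columns, such that*
$$E\mathbb 1=0,\qquad\|E_1\|_F^2\le\delta,\qquad\|E_2\|_F^2\le\delta,\qquad\|f\|\le2\delta/\sqrt\xi,$$
$$Y_{ij}+E_{ij}+f_ix_j\ge0\quad\text{for all }i\in A,\ j\in[n].$$

*Proof.* **The calls to Filter are valid.** At such a call, $\nu>\Psi/2$ and $\Psi>\delta^2/\xi$. By (6),
$$\frac1\nu\sum_{ij}N_{ij}x_j\le6\sqrt{m/\Psi}\le\Lambda.\tag{8}$$
Write $B=N/\nu-y\mathbb 1^T$, where $y=N\mathbb 1/(n\nu)\ge0$. Since $x_j\ge k/n$, (8) gives $\sum_iy_i\le\Lambda/k$. Therefore
$$\sum_{ij}|B_{ij}|x_j\le14\Lambda,\qquad\|B\|_F\le\|B\|_1\le7\Lambda n.\tag{9}$$

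**Number of steps.** By (6), $\langle N,E\rangle=\nu-\Psi$. If $D$ comes from Filter, then $\langle N,D\rangle=\nu$. So in both cases of step 2(b) we have $\langle N,D-E\rangle\ge\Psi/2$. By convexity, $\|E\|_\diamond\le\rho$. Inequality (7) now gives
$$\Psi_{\rm new}\le\Psi-\alpha\Psi+4q\rho^2\alpha^2\le(1-\alpha/2)\Psi.$$
Initially $|\tilde Y_{ij}|/x_j\le2\sqrt{n\xi}$, so $\Psi\le36ns$. There are thus $O^*(1/\alpha)=O^*(n\xi)$ steps. Each costs $O^*(mn)$, and $m\xi\le s$, so the total cost is $O^*(n^2)$.

**Termination in step 3.** The matrix $E$ is a convex combination of zero and of rank-one matrices $D$ with $D\mathbb 1=0$ and $\|D\|_*\le\delta$. Write each weighted term as an outer product of two vectors of equal length. This gives $E_1$ and $E_2$ with the stated norms and $O^*(n\xi)$ columns, which suffices if $\xi<n^{-1/2}$.

If $\xi\ge n^{-1/2}$, multiply both factors on the right by an orthonormal basis of the row space of $E_1$. This preserves $E$ and does not increase the norms. It leaves at most $m\le s\sqrt n$ columns and costs $O^*(mn\cdot n\xi)=O^*(n^2)$.

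Next, $\|f\|\le\delta/\sqrt\xi+\beta\sqrt{s/\xi}\le2\delta/\sqrt\xi$. The entrywise inequality follows from $\tilde Y_{ij}+E_{ij}\ge-\psi_ix_j$ and (4).

**Termination in step 2(b).** By (4), (8) and $Y\mathbb 1=\mathbb 1$,
$$\langle B,Y_A\rangle\le-1+\beta\Lambda-\sum_iy_i.$$
Replacing $B$ by $B^S$ changes the left side by at most $1/4$. Replacing $Y$ by $X$ then changes it by at most $14\beta\Lambda$, by (4) and (9). Hence
$$\langle B^S,X_A\rangle\le-\frac12-\sum_iy_i.$$
On the other hand, every entry in row $i$ of $B^S$ is at least $-y_i$. The rows of any $X'\in\mathcal P_k$ are probability vectors, so $\langle B^S,X'_A\rangle\ge-\sum_iy_i$.

Pad $B^S$ with zero rows to an $n\times n$ matrix $\hat B$, and set $G_0=-(\hat B+\hat B^T)/(36\tau\sqrt s)$. Then $\|G_0\|\le1/2$ and $\langle G_0,X-X'\rangle\ge2\mu$. By (9), $\|G_0\|_1=O^*(n)$. Apply Lemma 1(b) with $\theta=\mu/(3k)$. Since $\|X-X'\|_*\le3k$, the result satisfies (3). □

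### 5.3 Rounding to a feasible solution

**Lemma 9.** *Suppose Lemma 8(b) holds for every class. In $O^*(n^2)$ operations we can compute a thin factor of a matrix $\hat Y\in\mathcal P_k$ with $\|\hat Y-Y\|_*=O(k^4\delta\log^2n)$.*

*Proof.* We restore the four constraints one at a time.

**Nonnegativity.** For a class $A$ of weight $\xi$, let $\Omega$ be diagonal, with $\Omega_{jj}=1$, $\frac12$ or $0$ according as $x_j<\xi$, $x_j=\xi$ or $x_j>\xi$. Let $\hat E$ be $(E+fx^T)\Omega$, padded with zero rows. Let $\mathcal E$ be the sum of $\hat E+\hat E^T$ over all classes.

If $x_i>x_j$, then $(Y+\mathcal E)_{ij}$ is the nonnegative quantity in Lemma 8(b). If $x_i=x_j$, it is the average of two such quantities. So $Y+\mathcal E\ge0$.

Since $\|\Omega x\|^2\le\xi s$, each $\hat E$ is a product of two factors with squared Frobenius norms at most $\delta+2\delta\sqrt s\le3\delta\sqrt s$. At most $s/\xi$ indices have $x_j\ge\xi$, and $E\mathbb 1=0$. Hence
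$$\|\hat E\mathbb 1\|\le\|E(I-\Omega)\mathbb 1\|+s\|f\|\le\frac{3\delta s}{\sqrt\xi},\qquad\|\hat E^T\mathbb 1\|\le3\delta\sqrt{sm}\le\frac{3\delta s}{\sqrt\xi}.$$
Both vectors are supported on indices of weight at most $\xi$. So both have length at most $3\delta s$ in the norm $\|w\|_x^2=\sum_ix_iw_i^2$.

Concatenating the factors gives $\mathcal E=U_1U_2^T+U_2U_1^T$. With $U_\pm=(U_1\pm U_2)/\sqrt2$, this equals $U_+U_+^T-U_-U_-^T$. For some $\theta=\Theta(k\delta\log n)$, we therefore have
$$\|U_\pm\|_F^2\le\theta,\qquad\|\mathcal E\mathbb 1\|_x\le\theta,\qquad|\operatorname{Tr}Y-k|\le\delta+\beta s\le\theta.$$

**Semidefiniteness.** We dominate $U_-U_-^T$ by a nonnegative matrix with small row sums. Let $u_i$ be row $i$ of $U_-$. Let $r_i$ be the least number of the form $2^a\sqrt{\theta/n}$, with $a=0,1,2,\dots$, that is at least $\|u_i\|$. Then $\sum_ir_i^2\le5\theta$.

The $r_i$ take $h=O(\log n)$ distinct values. Let $c(i)\in[h]$ be the label of the value $r_i$, and define
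$$R_{ij}=\begin{cases}h(\langle u_i,u_j\rangle+r_ir_j)&\text{if }c(i)=c(j),\\0&\text{otherwise.}\end{cases}$$
Then $R\ge0$, its trace is at most $6h\theta$, and its row sums are at most $10h\theta$. Moreover, $R-U_-U_-^T$ is the Gram matrix of the vectors
$$\sqrt h\,\big(u_i\otimes(e_{c(i)}-\mathbb 1/h),\ r_ie_{c(i)}\big).$$
So $Y_1=Y+\mathcal E+R$ is nonnegative and has an explicit thin factor. The difference $Y_1-Y$ is positive semidefinite with trace at most $7h\theta$. Also $\|Y_1\mathbb 1-\mathbb 1\|_x\le11h\theta\sqrt s$.

**Row sums.** Let $T$ be diagonal with $T_{ii}=1/\max(1,(Y_1\mathbb 1)_i)$, and put $Y_2=TY_1T$. Then $Y_2\mathbb 1\le\mathbb 1$. Since $Y_{ii}\le x_i$, we have $\|(I-T)V\|_F\le\|Y_1\mathbb 1-\mathbb 1\|_x$. Hence
$$\|Y_2-Y\|_*\le2\|V\|_F\|(I-T)V\|_F+7h\theta\le23hs\theta=:t.$$
For small $c_0$ we have $t<1$. Put
$$a=\mathbb 1-(1-t)Y_2\mathbb 1=t\mathbb 1+(1-t)(Y-Y_2)\mathbb 1,\qquad Y_3=(1-t)Y_2+\frac{aa^T}{\mathbb 1^Ta}.$$
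Here $a\ge t\mathbb 1$ and $\|a\|\le2t\sqrt n$, so the last term has trace at most $4t$. Thus $Y_3\succeq0$, $Y_3\ge0$, $Y_3\mathbb 1=\mathbb 1$, and $\|Y_3-Y\|_*=O(kt)$.

**Trace.** Let $t'=|\operatorname{Tr}Y_3-k|=O(kt)$. Let $X_0$ be any partition matrix with $k+1$ parts if $\operatorname{Tr}Y_3<k$, and with $k-1$ parts otherwise. Then
$$\hat Y=\frac{Y_3+t'X_0}{1+t'}\in\mathcal P_k,\qquad\|\hat Y-Y\|_*=O(k^2t)=O(k^4\delta\log^2n).$$
All four steps operate on thin factors only, which gives the stated cost. □

### 5.4 The multiplicative weights scheme

Let $\eta=\mu/(4k)$ and $t_1=\lceil\eta^{-2}\ln n\rceil$. Given symmetric $G_1,\dots,G_{t-1}$ of norm at most $1$, define
$$\Theta_t=-\eta P(G_1+\dots+G_{t-1})P,\qquad X_t=\frac Jn+(k-1)\frac{Pe^{\Theta_t}}{\operatorname{Tr}(Pe^{\Theta_t})}.$$

For $t\le t_1$ we have $\|\Theta_t\|=O^*(1)$. Let $\zeta$ be a small constant times $\mu/k$. A Taylor polynomial $p$ of degree $O^*(1)$ approximates $e^{z/2}$ within relative error $\zeta$ on the spectrum of $\Theta_t$. A $\zeta$-sketch gives an estimate $w$ of $\|Pp(\Theta_t)\|_F^2$ within relative error $\zeta$. Since $P$ commutes with $\Theta_t$, comparing eigenvalues shows that
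$$\Phi_t=\frac Jn+\sqrt{\frac{k-1}w}\,Pp(\Theta_t)\quad\text{satisfies}\quad\|\Phi_t^2-X_t\|_*\le\frac\mu4.\tag{10}$$
In particular, $\Phi_t$ satisfies (2).

**Algorithm 3: Multiplicative Weights with Repair**

1. Inputs: a symmetric $C$ with $\|C\|\le1$, the number of clusters $k$, and $\epsilon\in(0,1)$.
2. Iteration: **for** $t=1,\dots,t_1$

   (a) Apply Lemma 6 to $\Phi_t$, and run Algorithm 2 on every class.

   (b) **If** some class yields a separator, let $G_t$ be that separator.

   (c) **Else** record the matrix $\hat Y$ from Lemma 9, and set $G_t=C$.
3. Output the factor of the recorded matrix with the least value of $\langle C,\hat Y\rangle$.

## 6 Computational Complexity

### 6.1 Bounded Cost Matrices

We recall the standard regret bound (see [4]) and include its short proof.

**Lemma 10.** *Every $X^*\in\mathcal P_k$ satisfies $\sum_{t\le t_1}\langle G_t,X_t-X^*\rangle\le t_1\mu/2$.*

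*Proof.* Write $X_t=J/n+(k-1)\varrho_t$ and $X^*=J/n+(k-1)\varrho$. The matrices $\varrho_t$ and $\varrho$ are positive semidefinite, have trace $1$, and are supported on $\mathbb 1^\perp$.

Let $w_t=\operatorname{Tr}(Pe^{\Theta_t})$. The Golden-Thompson inequality and the bound $e^{-z}\le1-z+z^2$ on $[-1,1]$ give
$$\ln w_{t+1}\le\ln w_t-\eta\langle G_t,\varrho_t\rangle+\eta^2.$$
Also $w_1\le n$ and $\ln w_{t_1+1}\ge-\eta\sum_t\langle G_t,\varrho\rangle$. Hence
$$\sum_t\langle G_t,\varrho_t-\varrho\rangle\le\eta t_1+\eta^{-1}\ln n\le2\eta t_1.$$
Multiplying by $k-1$ proves the claim. □

**Theorem 11.** *Let $C$ be symmetric with $\|C\|\le1$, and let $T_C$ be the cost of applying $C$ to a vector. W.h.p., **Algorithm 3** stops after $O^*(n^2+\sqrt n\,T_C)$ operations. It returns a thin factor of some $X\in\mathcal P_k$ with $\langle C,X\rangle\le\operatorname{opt}(C)+\epsilon$.*

*Proof.* Let $X^*$ be optimal. By Lemma 10 and (10), some $t$ satisfies
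$$\langle G_t,\Phi_t^2-X^*\rangle\le3\mu/4.$$
By (3), this $G_t$ is not a separator. So $G_t=C$, and a matrix $\hat Y\in\mathcal P_k$ was recorded in round $t$. Lemmas 6 and 9 give
$$\langle C,\hat Y\rangle\le\operatorname{opt}(C)+\mu+\beta s+O(k^4\delta\log^2n)\le\operatorname{opt}(C)+\epsilon$$
when $c_0$ is small enough. The output is feasible and at least as good.

There are $t_1=O^*(1)$ rounds. Each $G_j$ is either $C$ or has $O^*(n^{3/2})$ nonzero entries, so a product with $\Phi_t$ costs $O^*(n^{3/2}+T_C)$. By Lemmas 6, 8 and 9, a round takes $O^*(\sqrt n)$ such products and $O^*(n^2)$ other operations. Evaluating $\langle C,\hat Y\rangle$ takes $O^*(\sqrt n)$ products with $C$. □

### 6.2 Graph Laplacians

**Theorem 12.** *For every graph with nonnegative weights, $n^2(k\epsilon^{-1}\log n)^{O(1)}$ operations suffice to compute, w.h.p., a thin factor of some $X\in\mathcal P_k$ with*
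$$\langle L,X\rangle\le\operatorname{opt}(L)+\epsilon\langle L,F\rangle.$$

*Proof.* The case $L=0$ is trivial. Otherwise scale $L$ so that $\operatorname{Tr}L=n$, which makes $\langle L,F\rangle\ge1$. Take $C$ from Lemma 2 with $\theta=\epsilon/(40k^2)$.

Apply Theorem 11 to $C/(\theta^{-1}+2k)$ with accuracy $\theta/(\theta^{-1}+2k)$. Since $T_C=O^*(n^{3/2})$, this costs $O^*(n^2)$. Lemma 2(b) finishes the proof. □

We can now prove the main result.

**Theorem 13.** *Let $L$ be the Laplacian of the Gaussian graph or the $\sigma$-neighbourhood graph of any $n$ points in $\mathbb R^d$, for any $\sigma>0$. There is a randomized algorithm that uses*
$$n^2\,(dk\epsilon^{-1}\log n)^{O(1)}$$
*arithmetic operations and returns a matrix $U$ with $\sqrt n\,(dk\epsilon^{-1}\log n)^{O(1)}$ columns. W.h.p., $X=UU^T$ is feasible for the Peng-Wei SDP and is $\epsilon$-optimal in the sense of (1).*

*Proof.* Form $W$ and $\bar w$ in $O(n^2d)$ operations. If $\bar w\in\{0,1\}$, the objective is constant on $\mathcal P_k$, and any partition into $k$ parts is optimal.

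Suppose $0<\bar w\le1/2$. Theorem 5 gives $\langle L,F\rangle\le kn\bar w\le c_1dk\Delta$. Apply Theorem 12 with accuracy $\epsilon/(c_1dk)$.

Suppose $1/2<\bar w<1$. The matrix $\bar L=nP-L$ is the Laplacian of the weights $1-W_{ij}$. On $\mathcal P_k$, the objectives $L$ and $-\bar L$ differ by the constant $n(k-1)$. Let $b=\max_i\bar L_{ii}>0$. Since $\bar L_{ii}=n-1-L_{ii}$, Lemma 3(a) and Theorem 5 give
$$b\le(n-1)(1-\bar w)+2\Delta\le(c_1d+2)\Delta.$$

The Laplacian $\bar L/b$ has trace at most $n$ and norm at most $2$. Apply Lemma 1(a) to it with $\theta=\epsilon/(8k(c_1d+2))$. The resulting sparse $L'$ satisfies $\|L'-\bar L/b\|\le3\theta$, and so $\|L'\|\le3$.

Apply Theorem 11 to $C=-L'/3$ with accuracy $\theta$. The output has error at most $3\theta$ for the cost $-L'$. It therefore has error at most $3\theta+6k\theta\le8k\theta$ for the cost $-\bar L/b$. Its error for $L$ is at most $8k\theta b\le\epsilon\Delta$. □

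**Remark (other graphs).** The dimension enters only through Theorem 5. Suppose an arbitrary weighted graph satisfies $\operatorname{opt}(L)\le(1-\kappa)\langle L,F\rangle$. Then Theorem 12 with accuracy $\kappa\epsilon$ gives (1) in $n^2(k\kappa^{-1}\epsilon^{-1}\log n)^{O(1)}$ operations. In particular, there is no dependence on $d$ or on the kernel whenever some $k$-partition has at most half the mean ratio cut.

**Remark (explicit output).** Listing all entries of $UU^T$ takes $(dk\epsilon^{-1}\log n)^{O(1)}$ products of an $n\times\sqrt n$ matrix with a $\sqrt n\times n$ matrix. The rectangular multiplication bound $\omega(1,1,1/2)=2$, quoted in [15, Section 1.1], gives cost $n^{2+o(1)}$ for each product. None of the theorems above uses this bound.

## 7 Conclusion

For fixed $d$, $k$ and $\epsilon$, we reduced the cost of an exactly feasible $\epsilon$-optimal solution of the Peng-Wei SDP on Gaussian and neighbourhood graphs from $O(n^4\sqrt{\log n})$ to $n^2\log^{O(1)}n$. The cost remains $n^{2+o(1)}$ whenever $dk/\epsilon=n^{o(1)}$.

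We did not optimize the exponents of $d$, $k$ and $1/\epsilon$, and they are large. Li's bound can therefore be smaller when these parameters grow polynomially with $n$. Lowering the exponents is a natural next step. Another is to reach (1) in nearly linear time for arbitrary weights when $\Delta$ is much smaller than $\langle L,F\rangle$, which we do not achieve here.
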